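# A SHORT PROOF AND A CORRECTION FOR NONPARAMETRIC CONFIDENCE SETS FOR DENSITIES

Claude

*Autonomous unpublished manuscript*

Running Head: Confidence Sets for Densities

Jang, Genovese and Wasserman obtained a confidence ball for a density from a normal limit for the difference between the loss and the estimated risk of a shrinkage estimator. We show that their theorem is false as printed, correct it, and give a short proof of the corrected theorem. The proof rests on one martingale and one inequality for monotone weights. The corrected ball has uniform asymptotic coverage over the whole of the original function class. The condition $p=o(n^{1/3})$ on the number of coefficients is relaxed to $p(\log p)^3=o(n)$.

AMS subject classification. Primary 62G07, 62G15; secondary 62G20.

Keywords and Phrases: Confidence balls, density estimation, martingales, monotone shrinkage.

## 1 Introduction

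This paper gives a short proof of the limit theorem behind the confidence ball of Jang, Genovese and Wasserman (2004), hereafter JGW. The aim is a ball $\mathcal C_p$ with

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}P_f(f_p\in\mathcal C_p)\ge 1-\alpha, \tag{1}$$

where $\mathcal F$ is a Sobolev class of densities and $f_p$ is the cosine series of $f$ cut off after $p=p(n)$ terms.

The statement of JGW cannot be proved as printed, for two reasons.

First, their variance omits covariances that are of the same order as the terms it keeps. Their normal limit fails even for a fixed, smooth, positive density, and their ball can violate (1); see Section 5. We restore the missing terms, leaving the estimator, loss, risk estimate and function class unchanged.

Second, the variance can degenerate when the density comes close to zero. We obtain the standard normal limit wherever the nondegeneracy asserted by JGW is true. By placing a small floor under the variance estimate, we also obtain (1) on all of $\mathcal F$. The Appendix shows that, under the hypotheses of JGW, no variance estimate whatever can guarantee a standard normal limit uniformly on $\mathcal F$.

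We know of no proof other than the argument of JGW. That argument uses Fourier inversion in growing dimension, entropy bounds, a functional central limit theorem for dependent processes, and the asymptotic independence of two components of the pivot. We need none of these. In the range $p=o(n^{1/3})$ we quote only Rosenthal's inequality and the central limit theorem for martingales. A matrix Bernstein inequality is used once, to reach larger $p$.

## 2 Review of the REACT Method

Confidence balls based on loss minus estimated risk go back to Stein (1981). Beran and Dümbgen (1998) and Beran (2000) developed them for regression, where the method is called REACT, and Genovese and Wasserman (2005) treated wavelet regression. Other confidence balls for densities are due to Robins and van der Vaart (2006), Lerasle (2010) and Bull and Nickl (2013). We describe the version of JGW.

Let $\phi_j(y)=\sqrt2\cos(j\pi y)$. Fix $m>1/2$ and $C>0$, and let $\mathcal F$ be the set of probability densities on $[0,1]$ of the form

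$$f=1+\sum_{j\ge1}\theta_j\phi_j,\qquad \sum_{j\ge1}j^{2m}\theta_j^2\le C.$$

Given independent observations $Y_1,\dots,Y_n$ from $f$, put $\hat\theta_j=n^{-1}\sum_i\phi_j(Y_i)$. Let $\Sigma=(\sigma_{jk})$ be the covariance matrix of $(\phi_1(Y_1),\dots,\phi_p(Y_1))$, and let $\hat\Sigma=(\hat\sigma_{jk})$ be the sample covariance matrix with divisor $n-1$. Their diagonal entries are $\sigma_j^2$ and $\hat\sigma_j^2$. Sums over $j$ and $k$ run from $1$ to $p$ unless otherwise indicated.

Let $\Lambda_p=\{\lambda:1\ge\lambda_1\ge\dots\ge\lambda_p\ge0\}$. Throughout, we write

$$d_j=1-\lambda_j,$$

and likewise with hats and tildes. The loss, risk and estimated risk are

$$L_p(\lambda)=\sum_j(\lambda_j\hat\theta_j-\theta_j)^2,\qquad R_p(\lambda)=\sum_j\Big(\lambda_j^2\frac{\sigma_j^2}{n}+d_j^2\theta_j^2\Big),$$

$$S_p(\lambda)=\sum_j\Big(\lambda_j^2\frac{\hat\sigma_j^2}{n}+d_j^2\Big(\hat\theta_j^2-\frac{\hat\sigma_j^2}{n}\Big)\Big).$$

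Let $\hat\lambda$ minimize $S_p$ and $\tilde\lambda$ minimize $R_p$ over $\Lambda_p$. (Theorem 3.1 of JGW defines $\hat\lambda$ through the unobservable $L_p$. This is a misprint for $S_p$, as their Sections 2 and 4 show.)

JGW put $\tau^2=(p/n)\tau_1^2+\tau_2^2$ and $\hat\tau^2=(p/n)\hat\tau_1^2+\hat\tau_2^2$, where

$$\tau_1^2=\frac2p\sum_j(2\tilde\lambda_j-1)^2\sigma_j^4,\qquad \tau_2^2=4\sum_{j,k}\tilde d_j\tilde d_k\theta_j\theta_k\sigma_{jk},$$

$$\hat\tau_1^2=\frac2p\sum_j(2\hat\lambda_j-1)^2\hat\sigma_j^4,\qquad \hat\tau_2^2=4\sum_{j,k}\hat d_j\hat d_k\hat\theta_j\hat\theta_k\hat\sigma_{jk}-\frac4n\sum_j\hat d_j^2\hat\sigma_j^4.$$

For $p\to\infty$ with $p=o(n^{1/3})$, their Theorems 3.1 and 3.2 make four assertions, each uniformly over $\mathcal F$.

- (J1) $\sqrt n\,(L_p(\hat\lambda)-S_p(\hat\lambda))/\hat\tau\rightsquigarrow N(0,1)$.
- (J2) $\hat\tau_i^2-\tau_i^2\to0$ in probability for $i=1,2$.
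- (J3) $n\tau^2/p$ is eventually bounded away from zero.
- (J4) The ball with center $1+\sum_j\hat\lambda_j\hat\theta_j\phi_j$ and squared radius $S_p(\hat\lambda)+z_\alpha\hat\tau/\sqrt n$ satisfies (1).

Here $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. Only (J2) holds in this generality.

## 3 Density Estimation

Define

$$v_1=2\sum_{j,k}(2\tilde\lambda_j-1)(2\tilde\lambda_k-1)\sigma_{jk}^2,\qquad v_2=4n\sum_{j,k}\tilde d_j\tilde d_k\theta_j\theta_k\sigma_{jk},$$

$$\hat v_1=2\sum_{j,k}(2\hat\lambda_j-1)(2\hat\lambda_k-1)\hat\sigma_{jk}^2,\qquad \hat v_2=4\sum_{j,k}\hat d_j\hat d_k(n\hat\theta_j\hat\theta_k-\hat\sigma_{jk})\hat\sigma_{jk}.$$

Deleting every $\sigma_{jk}^2$ and $\hat\sigma_{jk}^2$ with $j\ne k$ gives back $p\tau_1^2$, $n\tau_2^2$, $p\hat\tau_1^2$ and $n\hat\tau_2^2$. Put

$$\kappa=p/\log p,\qquad v=v_1+v_2,\qquad \hat v=\max(\hat v_1+\hat v_2,\ \kappa).$$

The first theorem describes every possible limit of the corrected pivot.

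**THEOREM 3.1.** *Let $p\to\infty$ with $p(\log p)^3=o(n)$. Along any sequence of densities in $\mathcal F$ for which $\min(1,v/\kappa)\to\rho$,*

$$\frac{n\,(L_p(\hat\lambda)-S_p(\hat\lambda))}{\sqrt{\hat v}}\rightsquigarrow N(0,\rho). \tag{2}$$

*In particular, the pivot converges to $N(0,1)$ uniformly over $\{f\in\mathcal F:v\ge\kappa\}$.*

The corresponding ball is

$$\mathcal C_p=\Big\{1+\sum_j\eta_j\phi_j:\ \sum_j(\eta_j-\hat\lambda_j\hat\theta_j)^2\le S_p(\hat\lambda)+\frac{z_\alpha\sqrt{\hat v}}{n}\Big\}.$$

It does not depend on $m$ or $C$.

**THEOREM 3.2.** *Let $p$ be as in Theorem 3.1.*

1. *For $i=1,2$, $(\hat v_i-v_i)/\kappa\to0$ in probability, uniformly over $\mathcal F$. Assertion (J2) also holds.*

2. *We have $v\ge n\tau^2-12(C+C^2)$, so the limit in (2) is $N(0,1)$ uniformly on every subclass of $\mathcal F$ on which (J3) holds. Assertion (J3) holds on $\{f\in\mathcal F:f\ge c\}$ for each $c>0$. It holds on all of $\mathcal F$ if $n=o(p^{2m+1})$.*

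3. *For $0<\alpha<1/2$, the ball $\mathcal C_p$ satisfies (1) on all of $\mathcal F$. On the classes of part 2, its coverage tends uniformly to $1-\alpha$ for every $0<\alpha<1$.*

## 4 Proof of the Theorems

We work along an arbitrary sequence of densities in $\mathcal F$, so all order symbols are uniform. By Cauchy–Schwarz, $\sum_{j\ge1}|\theta_j|$ is bounded on $\mathcal F$, and hence $f\le M$ for some $M=M(m,C)$. The letter $K$ denotes constants depending only on $M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_4$ for the $L^4$ norm of a random variable.

Let $\psi_i\in\mathbb R^p$ have coordinates $\psi_{ij}=\phi_j(Y_i)-\theta_j$, and put

$$\xi_j=\sqrt n\,\theta_j,\quad X_j=\sqrt n\,\hat\theta_j,\quad E_j=X_j-\xi_j,\quad w_j=\xi_j^2+\sigma_j^2,\quad |x|_w^2=\sum_jw_jx_j^2.$$

Then

$$\psi_{ij}^2\le8,\qquad \sigma_j^2\le2,\qquad \hat\sigma_j^2\le4,\qquad (\inf f)I\preceq\Sigma\preceq MI,\qquad 1+\xi_j^2\le Kw_j. \tag{3}$$

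The bounds on $\Sigma$ follow from $x^T\Sigma x=\min_c\int(\sum_jx_j\phi_j-c)^2f$. For the last bound, the set $\{|\phi_j|\le1/(2M)\}$ has Lebesgue measure at most $1/(2M)$, so $w_j\ge\mathbb E\phi_j^2(Y_1)\ge1/(8M^2)$.

Expanding squares gives

$$W(\lambda)\equiv n(L_p(\lambda)-S_p(\lambda))=\sum_jQ_j-2\sum_jd_j(Q_j+\xi_jE_j), \tag{4}$$

where

$$Q_j=E_j^2-\hat\sigma_j^2=\frac{2}{n-1}\sum_{l<i}\psi_{ij}\psi_{lj}.$$

Thus $Q_j$ is exactly a degenerate $U$-statistic. Lerasle (2010) uses this fact for projection estimators.

As in Beran and Dümbgen (1998) and JGW, we compare $\hat\lambda$ with $\tilde\lambda$. There are four steps.

Step 1. Treat nonrandom weights with a martingale.

Step 2. Bound the oscillation of a sum with monotone weights.

Step 3. Replace $\hat\lambda$ by $\tilde\lambda$.

Step 4. Estimate the variance.

### Step 1. Nonrandom weights

For martingale differences $D_1,\dots,D_n$, let $V$ be the sum of their conditional variances. We use two facts from Hall and Heyde (1980, Theorem 2.12 and Corollary 3.1).

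- *Rosenthal's inequality:* $\mathbb E(\sum_iD_i)^4\le K(\mathbb EV^2+\sum_i\mathbb ED_i^4)$.
- *Central limit theorem:* in a triangular array, if $V$ tends in probability to a constant $\rho>0$ and $\sum_i\mathbb ED_i^4\to0$, then $\sum_iD_i\rightsquigarrow N(0,\rho)$.

The martingale approach to such $U$-statistics follows Hall (1984). For general moment bounds and related limit theorems, see Giné, Latała and Zinn (2000) and Robins et al. (2015).

LEMMA 4.1. *Let $a,b\in\mathbb R^p$ be nonrandom, $A=\operatorname{diag}(a)$, and $U=\sum_j(a_jQ_j+b_jE_j)$. Then*

*(i) $\|U\|_4^2\le K(|a|^2+|b|^2)$.*

*Suppose also that $\|A\|=O(1)$ and $|b|^2=O(p)$.*

*(ii) The vector $g=b+n^{-1/2}A\sum_{l\le i}\psi_l$ satisfies $\operatorname{Var}(g^T\Sigma g)=O(p)$, uniformly in $0\le i\le n$.*

*(iii) If $u\ge\kappa$ is nonrandom and $(2\sum_{j,k}a_ja_k\sigma_{jk}^2+b^T\Sigma b)/u\to\rho$, then $U/\sqrt u\rightsquigarrow N(0,\rho)$.*

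PROOF. We have $U=\sum_iD_i$ with

$$D_i=\frac{\psi_i^Tg_i}{\sqrt n},\qquad g_i=b+\frac{2\sqrt n}{n-1}A\sum_{l<i}\psi_l,\qquad V=\frac1n\sum_ig_i^T\Sigma g_i.$$

Let $\gamma=|a|^2+|b|^2$. A sum of at most $n$ bounded, centered, independent variables has fourth moment $O(n^2)$. Hence $\|g_{ij}\|_4^2\le K(a_j^2+b_j^2)$, and Minkowski's inequality gives $\mathbb E|g_i|^4\le K\gamma^2$. Using $\|\Sigma\|\le M$ and $(\psi_i^Tg_i)^4\le8p|g_i|^2(\psi_i^Tg_i)^2$, we obtain

$$\mathbb EV^2\le K\gamma^2,\qquad \sum_i\mathbb ED_i^4\le K\gamma^2p/n. \tag{5}$$

Since $p\le n$ for large $n$, Rosenthal's inequality gives (i).

For (ii), put $B=A\Sigma A$. With $l,l'\le i$,

$$g^T\Sigma g=b^T\Sigma b+\frac2{\sqrt n}\sum_lb^T\Sigma A\psi_l+\frac2n\sum_{l<l'}\psi_l^TB\psi_{l'}+\frac1n\sum_l\psi_l^TB\psi_l.$$

Within each sum the terms are uncorrelated. The three variances are therefore $O(|b|^2)$, $O(\operatorname{tr}(B\Sigma B\Sigma))$ and $O(p^2/n)$, and each of these is $O(p)$.

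For (iii), note that

$$\mathbb EV=\operatorname{Var}U=\frac{2n}{n-1}\sum_{j,k}a_ja_k\sigma_{jk}^2+b^T\Sigma b.$$

The double sum is $O(p)$, so $\mathbb EV/u\to\rho$. If $\rho=0$, Chebyshev's inequality finishes the proof. Otherwise, (ii) with $2nA/(n-1)$ in place of $A$ gives $\operatorname{Var}V=O(p)$, so $V/u\to\rho$ in probability. By (5), $\sum_i\mathbb ED_i^4/u^2=O(p(\log p)^2/n)\to0$. The central limit theorem applies. □

### Step 2. Monotone weights

A monotone vector is a mixture of step vectors. This standard observation reduces the next lemma to Kolmogorov's dyadic argument for a process on the line. For related bounds over totally ordered families of smoothers, see Kneip (1994). For $r>0$, let

$$\mathcal M_r=\Big\{d:\ 0\le d_1\le\dots\le d_p\le1,\ \sum_jw_jd_j\le r\Big\}.$$

Note that $|d|_w\le\sqrt r$ on $\mathcal M_r$.

LEMMA 4.2. *Let $Z_1,\dots,Z_p$ be random variables with $\|\sum_jc_jZ_j\|_4\le|c|_w$ for all $c\in\mathbb R^p$. For each $r>0$ there is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le K$ such that*

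$$\Big|\sum_j(d_j-d_j')Z_j\Big|\le\Gamma\,r^{2/5}\,|d-d'|_w^{1/5}\qquad\text{for all }d,d'\in\mathcal M_r.$$

PROOF. Starting at $0$, lay intervals $I_p,I_{p-1},\dots,I_1$ end to end, with lengths $|I_j|=w_j/r$. Define the continuous process

$$F(u)=r^{-1/2}\sum_j\frac{|I_j\cap[0,u]|}{|I_j|}\,Z_j,\qquad u\ge0.$$

The hypothesis gives $\|F(u)-F(u')\|_4^2\le|u-u'|$.

Let $\Delta_l$ be the largest absolute increment of $F$ over the $2^l$ equal subintervals of $[0,T]$. Bounding a maximum of fourth powers by their sum gives $\|\Delta_l\|_4\le T^{1/2}2^{-l/4}$. If $u,u'\in[0,T]$ and $|u-u'|\le T2^{-k}$, dyadic approximation gives $|F(u)-F(u')|\le2\sum_{l\ge k}\Delta_l$. Consequently

$$\Gamma_T\equiv\sup_{0\le u<u'\le T}\frac{|F(u)-F(u')|}{|u-u'|^{1/5}}\le KT^{-1/5}\sum_{l\ge0}2^{l/5}\Delta_l,\qquad \|\Gamma_T\|_4\le KT^{3/10}.$$

For $d\in\mathcal M_r$ and $0<t<1$, the intervals $I_j$ with $d_j>t$ fill an interval $[0,u_d(t)]$, and $u_d(t)\le1/t$. Thus

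$$\sum_jd_jZ_j=\sqrt r\int_0^1F(u_d(t))\,dt.$$

One of the sets $\{j:d_j>t\}$ and $\{j:d_j'>t\}$ contains the other, so

$$\int_0^1t\,|u_d(t)-u_{d'}(t)|\,dt=\frac1{2r}\sum_jw_j|d_j^2-d_j'^2|\le r^{-1/2}|d-d'|_w.$$

Hölder's inequality now yields

$$\Big|\sum_j(d_j-d_j')Z_j\Big|\le\sqrt r\int_0^1\Gamma_{1/t}\,|u_d(t)-u_{d'}(t)|^{1/5}dt\le\sqrt r\,\Gamma\,\big(r^{-1/2}|d-d'|_w\big)^{1/5},$$

where $\Gamma^{5/4}=\int_0^1\Gamma_{1/t}^{5/4}\,t^{-1/4}dt$. Finally, $\mathbb E\Gamma^{5/4}\le K\int_0^1t^{-5/8}dt<\infty$. □

### Step 3. The estimated weights

LEMMA 4.3. *Let $\delta=\hat\lambda-\tilde\lambda$. Then*

$$\sum_j(w_j+X_j^2)\delta_j^2=O_P(\sqrt p),\qquad W(\hat\lambda)-W(\tilde\lambda)=O_P(p^{9/20}).$$

PROOF. The two criteria are

$$nS_p=\sum_j\big(d_j^2X_j^2+(1-2d_j)\hat\sigma_j^2\big),\qquad nR_p=\sum_j\big(d_j^2w_j+(1-2d_j)\sigma_j^2\big).$$

Replacing each $d_j$ by $(d_j-\epsilon)_+$ preserves the constraints. At a minimizer the right derivative at $\epsilon=0$ is nonnegative, which gives

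$$\sum_j\hat d_jX_j^2\le\sum_j\hat\sigma_j^2\le4p,\qquad \sum_j\tilde d_jw_j\le\sum_j\sigma_j^2\le2p. \tag{6}$$

Since $w_j\le2+2X_j^2+2E_j^2$, it follows that $\mathbb E\sum_j\hat d_jw_j\le14p$. Take $r=Np$ for a large constant $N$. With probability at least $1-14/N$, the set $\mathcal M_r$ contains $\hat d$, $\tilde d$ and their coordinatewise squares. By Lemma 4.1(i) and (3), Lemma 4.2 applies both to $Z_j=(Q_j+\xi_jE_j)/K$ and to $Z_j=(Q_j+2\xi_jE_j)/K$.

Now

$$n(S_p-R_p)(\lambda)=\sum_jd_j^2(Q_j+2\xi_jE_j)+\sum_j\lambda_j^2(\hat\sigma_j^2-\sigma_j^2).$$

At both $\hat\lambda$ and $\tilde\lambda$, the first sum is $O_P(\sqrt p)$, by Lemma 4.2 for the pair $((d_j^2),0)$. The second is $O_P(p/\sqrt n)$, because sample covariances of bounded variables satisfy

$$\mathbb E(\hat\sigma_{jk}-\sigma_{jk})^2\le K/n. \tag{7}$$

Each criterion is a quadratic minimized over a convex set, so

$$nR_p(\hat\lambda)-nR_p(\tilde\lambda)\ge\sum_jw_j\delta_j^2,\qquad nS_p(\tilde\lambda)-nS_p(\hat\lambda)\ge\sum_jX_j^2\delta_j^2.$$

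Adding these inequalities proves the first claim. In particular $|\delta|_w=O_P(p^{1/4})$. By (4) and Lemma 4.2 for the pair $(\hat d,\tilde d)$, we get $W(\hat\lambda)-W(\tilde\lambda)=O_P(p^{2/5}p^{1/20})$. □

### Step 4. The variance

Put $\beta_j=\tilde d_j\xi_j$. Then $v_2=4\beta^T\Sigma\beta$, and $|\beta|^2\le2p$ by (6).

LEMMA 4.4. *For $i=1,2$, $\hat v_i-v_i=o_P(\kappa)$.*

PROOF. We first show that

$$\|\hat\Sigma-\Sigma\|=o_P(1/\log p). \tag{8}$$

Summing (7) over $j$ and $k$ gives $\|\hat\Sigma-\Sigma\|=O_P(p/\sqrt n)$, which suffices when $p=o(n^{1/3})$.

For larger $p$ we use Theorem 1.4 of Tropp (2012): centered, symmetric, i.i.d. $p\times p$ matrices with $\|\zeta_i\|\le R$ satisfy

$$P\Big(\Big\|\sum_{i\le n}\zeta_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2/2}{n\|\mathbb E\zeta_1^2\|+Rx/3}\Big).$$

Take $\zeta_i=\psi_i\psi_i^T-\Sigma$, for which $R=8p$ and $\|\mathbb E\zeta_1^2\|\le8Mp$. Since $(n-1)\hat\Sigma=\sum_i\psi_i\psi_i^T-EE^T$ and $|E|^2=O_P(p)$, we obtain $\|\hat\Sigma-\Sigma\|=O_P(\sqrt{p\log p/n})$. This proves (8).

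Let $h$ be a fixed polynomial in two variables. We have $\sum_k\sigma_{jk}^2\le M^2$, and $\sum_j|\delta_j|=O_P(p^{3/4})$ by (3) and Lemma 4.3. Hence

$$\sum_{j,k}\big|h(\hat\lambda_j,\hat\lambda_k)\hat\sigma_{jk}^2-h(\tilde\lambda_j,\tilde\lambda_k)\sigma_{jk}^2\big|=O\Big(p\|\hat\Sigma-\Sigma\|\,\|\hat\Sigma+\Sigma\|+\sum_j|\delta_j|\Big)=o_P(\kappa). \tag{9}$$

This settles $i=1$.

For $i=2$, let $\hat x_j=\hat d_jX_j$ and $\tilde x_j=\tilde d_jX_j=\beta_j+\tilde d_jE_j$. Then $|\hat x|^2\le4p$ by (6), and $|\hat x-\tilde x|=O_P(p^{1/4})$ by Lemma 4.3. Using (8), and then Lemma 4.1(ii) with $g=\tilde x$, we find

$$\hat x^T\hat\Sigma\hat x=\tilde x^T\Sigma\tilde x+o_P(\kappa)=\beta^T\Sigma\beta+\sum_{j,k}\tilde d_j\tilde d_k\sigma_{jk}^2+o_P(\kappa).$$

Since $\hat v_2=4\hat x^T\hat\Sigma\hat x-4\sum_{j,k}\hat d_j\hat d_k\hat\sigma_{jk}^2$, the result follows from (9). □

### Completion of the proofs

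PROOF OF THEOREM 3.1. Let $u=\max(v,\kappa)$, so that $v/u\to\rho$. By (4), $W(\tilde\lambda)$ is the statistic $U$ of Lemma 4.1 with $a_j=2\tilde\lambda_j-1$ and $b=-2\beta$. Hence $W(\tilde\lambda)/\sqrt u\rightsquigarrow N(0,\rho)$. Lemma 4.3 lets us replace $\tilde\lambda$ by $\hat\lambda$, because $p^{9/20}=o(\sqrt\kappa)$. Lemma 4.4 gives $\hat v/u\to1$ in probability. □

PROOF OF THEOREM 3.2. *Part 1.* The first claim is Lemma 4.4. For (J2), the diagonal terms of (9) handle $i=1$, while $\tau_2^2$ and $\hat\tau_2^2$ are both $O_P(p/n)$.

*Part 2.* For the cosine basis,

$$\sigma_j^2=1+\frac{\theta_{2j}}{\sqrt2}-\theta_j^2,\qquad \sigma_{jk}=\frac{\theta_{j+k}+\theta_{k-j}}{\sqrt2}-\theta_j\theta_k\quad(j<k). \tag{10}$$

The sequence $2\tilde\lambda_j-1$ changes sign at most once, say after index $J$. Among pairs $j\le J<k$, at most $l$ have $k-j=l$, and at most $l$ have $j+k=l$. Therefore

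$$n\tau^2-v\le4\sum_{j\le J<k}\sigma_{jk}^2\le12\Big(\sum_{l\ge1}l\theta_l^2+\Big(\sum_{l\ge1}\theta_l^2\Big)^2\Big)\le12(C+C^2).$$

Suppose $f\ge c$, so that $\Sigma\succeq cI$. Moving $\tilde\lambda$ toward $(\tilde\lambda_j^2)\in\Lambda_p$ cannot lower the risk, so $\sum_j\tilde\lambda_j\tilde d_j(\tilde d_j\xi_j^2-\tilde\lambda_j\sigma_j^2)\ge0$. This gives $|\beta|^2\ge c\sum_j\tilde\lambda_j^2\tilde d_j$, and hence

$$n\tau^2\ge2c^2\sum_j\big[(2\tilde\lambda_j-1)^2+2\tilde\lambda_j^2(1-\tilde\lambda_j)\big].$$

The polynomial in brackets has a positive minimum on $[0,1]$, which proves (J3).

Suppose instead that $n=o(p^{2m+1})$. Compare $\tilde\lambda$ with the modulator that keeps exactly the first $q=\lceil n^{1/(2m+1)}\rceil$ coefficients. This gives $nR_p(\tilde\lambda)\le2q+Cnq^{-2m}=o(p)$. By (10), $\sum_j|\sigma_j^2-1|=O(1)$. Thus

$$|\tilde\lambda|^2=o(p), \tag{11}$$

so $\tau_1^2\to2$, and (J3) again holds.

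*Part 3.* The ball covers $f_p$ exactly when the pivot in (2) is at most $z_\alpha$. Every sequence of densities has a subsequence along which $\min(1,v/\kappa)$ tends to some $\rho\in[0,1]$. If $z_\alpha>0$, the coverage along that subsequence tends to $P(N(0,\rho)\le z_\alpha)\ge1-\alpha$. On the classes of part 2 we have $\rho=1$, so the limit is $1-\alpha$ for every $\alpha$. □

## 5 Examples

We now show that (J1), (J3) and (J4) fail. The source of the variance error is the estimate $\sum_{j,k}\sigma_{jk}^2=O(1)$ in Section 4 of JGW, which leads to their equation (24). Even the off-diagonal part of this sum can be of order $p$. It produces the factor $\int f^2$ familiar from Bickel and Rosenblatt (1973) and Hall (1984).

By Lemma 4.4 and (9),

$$n\hat\tau^2=v+\sum_{j\ne k}(2-4\tilde\lambda_j\tilde\lambda_k)\sigma_{jk}^2+o_P(p). \tag{12}$$

All three examples come from the family

$$f=1-t\phi_1+\frac{s}{\sqrt n}\sum_{j=2}^p\phi_j, \tag{13}$$

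where $s\ge0$ and $t>0$ are fixed and $t^2<\min(C,1/2)$. When $s>0$, assume $p^{2m+1}=o(n)$. This follows from $p=o(n^{1/3})$ if $m\le1$, and it holds for any $m$ if $p$ grows slowly enough. For large $n$, the function $f$ then belongs to $\mathcal F$ and is bounded away from zero.

Since $f\to1-t\phi_1$ uniformly, $\Sigma$ is within $o(1)$ in operator norm of the covariance matrix under $1-t\phi_1$. By (10), that matrix is tridiagonal, with diagonal $(1-t^2,1,\dots,1)$ and adjacent entries $-t/\sqrt2$.

Put $\ell=s^2/(1+s^2)$ and $\lambda^*=(1,\ell,\dots,\ell)\in\Lambda_p$. In the norm $|\cdot|_w$, the vector $\tilde\lambda$ is the projection of $(\xi_j^2/w_j)$ on $\Lambda_p$. By (10), the squared distance from $(\xi_j^2/w_j)$ to $\lambda^*$ is $O(p/n)$. Hence $|\tilde\lambda-\lambda^*|_w\to0$. Substituting in the definitions and in (12) gives

$$\begin{aligned}
v/p&\to\nu\equiv2(2\ell-1)^2(1+t^2)+4\ell(1-\ell)(1-\sqrt2\,t),\\
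n\tau^2/p&\to2(2\ell-1)^2+4\ell(1-\ell)(1-\sqrt2\,t),\\
n\hat\tau^2/p&\to\nu+(2-4\ell^2)t^2\quad\text{in probability.}
\end{aligned}$$

By Theorems 3.1 and 3.2, $W(\hat\lambda)/\sqrt p\rightsquigarrow N(0,\nu)$. The pivot of JGW is $W(\hat\lambda)/\sqrt{n\hat\tau^2}$.

*Example 1: (J1) fails.* Take $s=0$, so that $f=1-t\phi_1$ does not depend on $n$. For every $m$, $C$ and admissible $p$,

$$\frac{\sqrt n\,(L_p(\hat\lambda)-S_p(\hat\lambda))}{\hat\tau}\rightsquigarrow N\Big(0,\frac{1+t^2}{1+2t^2}\Big).$$

*Example 2: (J4) fails.* Take $s=2$, so that $2-4\ell^2=-14/25$. For $\alpha<1/2$, the coverage of the JGW ball tends to

$$\Phi\Big(z_\alpha\sqrt{1-\frac{14t^2}{25\nu}}\Big)<1-\alpha.$$

*Example 3: (J3) fails.* Take $s=1$ and $C\ge1/2$. Both $n\tau^2/p$ and $v/p$ tend to $1-\sqrt2\,t$, which can be made arbitrarily small.

The original ball does remain valid when $n=o(p^{2m+1})$. In that case (11) gives $\sum_{j,k}\tilde\lambda_j\tilde\lambda_k\sigma_{jk}^2\le M^2|\tilde\lambda|^2=o(p)$, so $n\hat\tau^2\ge v-o_P(p)$ by (12). Theorem 3.2 then yields (J2), (J3) and, for $\alpha<1/2$, (J4) exactly as printed.

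## 6 Discussion

Smoothness enters Section 4 only through the bound $f\le M$, except in part 2 of Theorem 3.2. Theorem 3.1 and the coverage statement (1) therefore hold over all densities bounded by a given constant.

JGW asked whether $p=o(n^{1/3})$ can be weakened. For the corrected statement it can, to within logarithmic factors of $n$. The choice $p=\lfloor\sqrt n\rfloor$ satisfies $n=o(p^{2m+1})$ for every $m>1/2$. It therefore gives a standard normal pivot and asymptotically exact coverage uniformly over all of $\mathcal F$, with $m$ and $C$ unknown. We have not treated $p=n$, and, as in JGW, the ball covers $f_p$ rather than $f$.

## Appendix: The Degenerate Case

The following result is not used above. It shows that the restriction on the standard normal limit cannot be removed by a different normalization.

**PROPOSITION A.1.** *Let $C>1/2$. There are $p\to\infty$ with $p=o(n^{1/3})$ and densities in $\mathcal F$ for which $P(W(\hat\lambda)>0)\to1$. Hence no positive normalization of $W(\hat\lambda)$, random or not, converges to $N(0,1)$ uniformly over $\mathcal F$.*

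PROOF. First fix $p=4^N$. Use (13) with $s=1$ and $t=2^{-1/2}-p/\sqrt n$, which is a density in $\mathcal F$ for large $n$. Below, $j$ ranges over $2,\dots,p$. We have $X_j=1+E_j$. As $n\to\infty$, $\hat\sigma_j^2\to1$ in probability and

$$(E_j)\rightsquigarrow\big((G_j-G_{j-1})/\sqrt2\big), \tag{14}$$

where the $G_j$ are independent standard normal variables.

Write $e_j=\lambda_j-1/2$ and $H(e)=\sum_j\{e_j(X_j^2-2)-e_j^2X_j^2\}$. Let $H^*$ be the maximum of $H$ over $1/2\ge e_2\ge\dots\ge e_p\ge-1/2$. Uniformly in $\lambda$,

$$nS_p(\lambda)=d_1^2X_1^2+(1-2d_1)\hat\sigma_1^2+\tfrac14\sum_jX_j^2-H(e)+o_P(1).$$

By (6), $\hat d_1=O_P(1/n)$. Comparison with modulators having $d_1=0$ therefore gives $H(\hat e)\ge H^*-o_P(1)$. Using (4), the bound $Q_1\ge-4$ and summation by parts, we get

$$\begin{aligned}
W(\hat\lambda)&=Q_1+2\sum_j\hat e_j(X_j^2-2)-2\sum_j\hat\lambda_jE_j+o_P(1)\\
&\ge2H^*-2\max_k\Big|\sum_{j=2}^kE_j\Big|-4-o_P(1).
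\end{aligned}$$

Apart from the $o_P(1)$ term, the last line is a continuous function of $(E_j)$. We show that, under the limit law in (14), it is positive with probability tending to one as $N\to\infty$. The proposition then follows by letting $N$ grow slowly enough with $n$.

Under that law the partial sums telescope, so their maximum is $O_P(\sqrt N)$. For $1\le k\le N$, let

$$J_k=\{j:4^{k-1}<j\le4^k\},\qquad T_k=2^{-k}\sum_{j\in J_k}(X_j^2-2).$$

Then $\mathbb ET_k=0$. In $X_j^2-2=(E_j^2-1)+2E_j$, the linear and quadratic terms are uncorrelated, and the $E_j^2$ are nonnegatively correlated. Hence $\mathbb ET_k^2\ge3/2$. Splitting the sum into even and odd $j$ gives $\mathbb ET_k^4\le K$. By Hölder's inequality, $\mathbb ET_k^+\ge c_0$ for an absolute constant $c_0>0$.

Fix $0<c<\min(1/2,c_0/6)$, and set $e_j=c2^{-k}(1+1\{T_k>0\})$ for $j\in J_k$. This vector is nonincreasing and lies in $[0,1/2]^{p-1}$, so

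$$H^*\ge\sum_{k=1}^N\big\{c(T_k+T_k^+)-c^2(6+2^{2-k}T_k)\big\}.$$

The summands are 1-dependent, have bounded variances, and have means at least $cc_0-6c^2>0$. Thus $H^*\ge(cc_0-6c^2)N-O_P(\sqrt N)$, which completes the proof. □
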